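# ATTRACTIVE FIXED POINTS AND A SINGLE RESIDUAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Christianson's theorem on reverse accumulation through an iteration $y := \Phi(y,u)$. The setting is the original one: $\Phi$ has a Lipschitz derivative on a bounded open convex domain in finite dimensions, and contracts uniformly in $y$.

We apply the usual residual bound for a contraction to the linearized iteration, at three trial vectors. The first bounds the Jacobian of the fixed point, the second gives its Lipschitz estimate, and the third proves that it is the Jacobian. No series, perturbation formula for inverses or implicit function theorem is needed. The original constants are recovered for an arbitrary norm, and an example shows that those for the Jacobian cannot be lowered in this generality.

**1. Introduction.** A numerical program often obtains some of its intermediate values by running an iteration $y := \Phi(y,u)$ until it settles at a fixed point $y_*(u)$. To differentiate such a program in reverse mode we need the product $r\nabla_u y_*(u)$ for a given row vector $r$. Following work of Gilbert [7] on differentiating iterative processes, Christianson [5] showed how to obtain this product, to a prescribed accuracy, from the adjoint iteration $\zeta := r + \zeta\Phi_y$.

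The method rests on Theorems 2.2 and 2.3 of [5], which together form the main result of that paper. For a uniform contraction with Lipschitz derivative, they say that $y_*$ is differentiable with Jacobian $G = (I-\Phi_y)^{-1}\Phi_u$. They also give explicit bounds and Lipschitz constants for $G$, and error estimates for both iterations. The proof expands the inverse in a series, compares two such series term by term, and then accounts for the change in $\Phi_u$.

The shortest route that we know in later work has two separate stages. Differentiability comes from the implicit function theorem, as in [8], or from the slope function argument of [1, §7]. The constants come from bounding the inverse, splitting the difference of two products, and applying the identity $P^{-1}-Q^{-1} = P^{-1}(Q-P)Q^{-1}$, as in [2] and [8].

In this note we replace both stages by three substitutions into one inequality. The vector $G(w)h$ is the fixed point of the contraction $v \mapsto \Phi'(w)(v,h)$, so its distance from any trial vector $v$ is controlled by the residual at $v$. As trial vectors we take zero, the corresponding fixed point at another $w$, and an increment of $y_*$. In each case the residual can be read off at once. The only calculus required is the mean value inequality and the elementary rules of differentiation.

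The ingredients are not new. The residual bound is classical: it is used in [5] for the iterates, and Palais [11] bases a proof of Banach's theorem on a two-point form of it. Griewank *et al* [10] measure the error in a derivative by the residual of the linearized equation. Our first substitution amounts to an estimate used in [9], and our third is the remainder estimate in the textbook proof of the uniform contraction principle [4]. Closest to the second is [3, Proposition 6], where the fixed set of $X \mapsto AX+B$ is shown to be locally Lipschitz in a set of block matrices $[A,B]$. Our contribution is the reduction of the whole theorem, with its exact constants, to these substitutions. No result from these papers is assumed below.

Section 2 records the residual inequality, and section 3 proves the two theorems. In section 4 we deduce the stopping criterion and show that the constants for the Jacobian are sharp. The final section summarizes the argument.

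**2. The Residual Inequality.** Throughout, $0<\tau<1$ and

$$\lambda = \frac{1}{1-\tau}.$$

A map $T$ is a *$\tau$-contraction* if $\|Tx-Tx'\| \le \tau\|x-x'\|$ for all $x,x'$ in its domain.

**Lemma 2.1** Let $T$ be a $\tau$-contraction of a subset $S$ of a normed space into itself, with a fixed point $x_*$. Then

$$\|x-x_*\| \le \lambda\|x-Tx\| \qquad \text{for all } x \in S. \tag{1}$$

For $x_0\in S$ and $x_{n+1}=Tx_n$ we have

$$\|x_*-x_{n+1}\| \le \tau\|x_*-x_n\|, \qquad \|x_*-x_n\| \le \lambda\|x_n-x_{n+1}\| \le \lambda\tau^n\|x_0-x_1\|. \tag{2}$$

**Proof:** Rearranging

$$\|x-x_*\| \le \|x-Tx\|+\|Tx-Tx_*\| \le \|x-Tx\|+\tau\|x-x_*\|$$

gives (1). The middle inequality of (2) is (1) at $x_n$. The other two hold because each application of $T$ multiplies distances by at most $\tau$.

QED.

**3. Tangent and Adjoint Fixed Point Equations.** Fix any norm on $R^q\times R^p$ and restrict it to the two factors, so that $\|(v,h)\|\le\|v\|+\|h\|$. Matrices and row vectors carry the corresponding operator norms. We write $w=(y,u)$, and $\Phi'(w)(v,h)=\Phi_y(w)v+\Phi_u(w)h$.

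**Definition 3.1** Let $Y\subset R^q$ and $U\subset R^p$ be bounded, open and convex. Following [5], a map $\Phi:Y\times U\to Y$ is a *well behaved iterative constructor* for $y_*:U\to Y$, with *attraction constant* $\tau$, if

(a) $\Phi(y_*(u),u)=y_*(u)$ for every $u\in U$;

(b) $\Phi$ is continuously differentiable;

(c) $\Phi'$ is Lipschitz, with constant $C$;

(d) $\|\Phi_y(w)\|<\tau$ for every $w\in Y\times U$.

In [5] the function $y_*$ is also required to be continuous. We shall see that this is automatic.

By (c), and since the domain is bounded, we may choose $\kappa$ with $\|\Phi_u(w)\|<\kappa$ for every $w$. Put

$$w_*(u)=(y_*(u),u), \qquad M=1+\lambda\kappa=\frac{1-\tau+\kappa}{1-\tau}.$$

**Theorem 3.2** ([5, Theorem 2.2]) Let $\Phi$ be a well behaved iterative constructor for $y_*$, with constants $\tau,\kappa,C$.

(i) The matrix $G(w)=(I-\Phi_y(w))^{-1}\Phi_u(w)$ is defined for every $w\in Y\times U$, and $\|G(w)\|<\kappa/(1-\tau)$. The map $G$ is Lipschitz with constant

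$$\lambda MC = C\,\frac{1-\tau+\kappa}{(1-\tau)^2}.$$

(ii) The function $y_*$ is continuously differentiable, with $\nabla_u y_*(u)=G(w_*(u))$. In particular $\|\nabla_u y_*(u)\|<\kappa/(1-\tau)$. The map $\nabla_u y_*$ is Lipschitz with constant

$$\lambda M^2C = C\,\frac{(1-\tau+\kappa)^2}{(1-\tau)^3}.$$

(iii) For any function $y_0:U\to Y$ and any $u\in U$, the iterates $y_{n+1}(u)=\Phi(y_n(u),u)$ satisfy (2), with $x_n=y_n(u)$ and $x_*=y_*(u)$.

**Proof:** By the mean value inequality, $\Phi$ is $\tau$-Lipschitz in $y$ and $\kappa$-Lipschitz in $u$. Lemma 2.1 therefore applies to $T=\Phi(\cdot,u)$ and gives (iii). For $u+h\in U$, take $x=y_*(u+h)=\Phi(x,u+h)$ in (1). This gives

$$\|y_*(u+h)-y_*(u)\| \le \lambda\|\Phi(x,u+h)-\Phi(x,u)\| \le \lambda\kappa\|h\|,$$

so $w_*$ is $M$-Lipschitz.

By (d), the square matrix $I-\Phi_y(w)$ has trivial kernel, so $G(w)$ is defined. For any $h\in R^p$, the vector $G(w)h$ is the fixed point of the $\tau$-contraction $v\mapsto\Phi'(w)(v,h)$ of $R^q$. For this contraction (1) reads

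$$\|v-G(w)h\| \le \lambda\,\|v-\Phi'(w)(v,h)\| \qquad\text{for all } v\in R^q. \tag{3}$$

We make three choices of $v$.

*Take $v=0$.* Then (3) gives $\|G(w)\|\le\lambda\|\Phi_u(w)\|<\lambda\kappa$. Hence $\|(G(w)h,h)\|\le M\|h\|$ for all $w$ and $h$.

*Take $v=G(\tilde w)h$, for any $\tilde w\in Y\times U$.* Then $v=\Phi'(\tilde w)(v,h)$ and $\|(v,h)\|\le M\|h\|$, so (3) gives

$$\|G(\tilde w)h-G(w)h\| \le \lambda M\,\|\Phi'(\tilde w)-\Phi'(w)\|\,\|h\|. \tag{4}$$

With (c), this completes the proof of (i).

*Take $v=y_*(u+h)-y_*(u)$, at $w=w_*(u)$.* Then $v=\Phi(w+(v,h))-\Phi(w)$ by (a), so the right side of (3) is $o(\|(v,h)\|)$ by the definition of $\Phi'(w)$. Since $w_*$ is $M$-Lipschitz, $\|(v,h)\|\le M\|h\|$. Thus

$$y_*(u+h)-y_*(u)-G(w_*(u))h=o(\|h\|),$$

which says that $\nabla_u y_*=G\circ w_*$. The Lipschitz constants of $G$ and $w_*$ multiply to give $\lambda M^2C$, and (ii) follows.

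QED.

Once $\kappa$ is given, the proof of (4) makes no use of (c). It therefore also covers the uniformly continuous case mentioned in [5]. If $\Phi'$ has a nondecreasing modulus of continuity $\omega(t)$, then $G$ has modulus $\lambda M\omega(t)$ and $\nabla_u y_*$ has modulus $\lambda M\omega(Mt)$.

**Theorem 3.3** ([5, Theorem 2.3]) Let $\Phi$ be as in Theorem 3.2, and let $r$ be a row vector of length $q$. For $w\in Y\times U$ define $\zeta_0=0$ and $\zeta_{n+1}=r+\zeta_n\Phi_y(w)$.

(i) The equation $\zeta=r+\zeta\Phi_y(w)$ has a unique solution $\zeta_*=\zeta_*(w)$, and for every $w$

$$\|\zeta_*-\zeta_n\| \le \frac{\|\zeta_n-\zeta_{n+1}\|}{1-\tau} \le \frac{\tau^n}{1-\tau}\,\|r\|.$$

(ii) At $w=w_*(u)$ we have $r\nabla_u y_*(u)=\zeta_*\Phi_u(w)$, and

$$\|r\nabla_u y_*(u)-\zeta_n\Phi_u(w)\| \le \frac{\kappa}{1-\tau}\,\|\zeta_n-\zeta_{n+1}\|.$$

(iii) Suppose also that $\Phi$ has Lipschitz second derivatives and that $r\ne0$. Let $Z=\{\zeta:\|\zeta\|<\lambda\|r\|\}$. Then

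$$\Theta(\zeta,u)=r+\zeta\Phi_y(w_*(u))$$

is a well behaved iterative constructor on $Z\times U$ for $u\mapsto\zeta_*(w_*(u))$, with attraction constant $\tau$.

In (iii) we use the norm $\|\zeta\|+\|u\|$ on pairs. If rows are transposed into columns, as in [5], they keep their norms. The condition $r\neq0$ is tacit in [5], since otherwise $Z$ is empty.

**Proof:** The map $\zeta\mapsto r+\zeta\Phi_y(w)$ is a $\tau$-contraction with unique fixed point $\zeta_*=r(I-\Phi_y(w))^{-1}$, and $\zeta_1=r$. So (i) is an instance of (2). Moreover $rG(w)=\zeta_*\Phi_u(w)$, whence

$$\|rG(w)-\zeta_n\Phi_u(w)\| \le \kappa\|\zeta_*-\zeta_n\| \le \lambda\kappa\|\zeta_n-\zeta_{n+1}\|. \tag{5}$$

At $w=w_*(u)$ this is (ii).

For (iii), put $A(u)=\Phi_y(w_*(u))$. Whenever $\|\zeta\|\le\lambda\|r\|$ we have

$$\|r+\zeta A(u)\|<\|r\|+\tau\lambda\|r\|=\lambda\|r\|.$$

So $\Theta$ maps $Z\times U$ into $Z$. The fixed point $\zeta_*$ also lies in $Z$, because $\|\zeta_*\|\le\lambda\|r\|$ by (i) with $n=0$. This gives (a).

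By the chain rule and Theorem 3.2,

$$\Theta'(\zeta,u)(\eta,h)=\eta A(u)+\zeta\,\big[(\Phi_y)'(w_*(u))\,w_*'(u)h\big].$$

The part acting on $\eta$ has norm at most $\|A(u)\|<\tau$, which is (d). Each of $\zeta$, $A(u)$, $(\Phi_y)'(w_*(u))$ and $w_*'(u)$ is Lipschitz on the bounded set $Z\times U$, and hence bounded there. Their sums and products are therefore Lipschitz, which gives (b) and (c). Finally, Theorem 3.2 applied to $\Theta$ shows that its fixed point is continuous in $u$, as [5] requires.

QED.

**4. Stopping Criterion and Sharpness.** In a computation, the adjoint iteration is run at an approximation $y$ to $y_*(u)$. The two truncation bounds of [5, Lemma 5.1], which determine when to stop each iteration, now follow directly. Estimates of this kind for bilevel optimization are developed in [6].

**Corollary 4.1** Let $\Phi$ be as in Theorem 3.2, and let $\zeta_n$ be the exact adjoint iterates at any $w=(y,u)\in Y\times U$. Then

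$$\|r\nabla_u y_*(u)-\zeta_n\Phi_u(w)\| \le C\,\frac{1-\tau+\kappa}{(1-\tau)^3}\,\|r\|\,\|y-\Phi(y,u)\|+\frac{\kappa}{1-\tau}\,\|\zeta_n-\zeta_{n+1}\|.$$

**Proof:** Theorem 3.2 and (1) give

$$\|rG(w_*(u))-rG(w)\| \le \lambda MC\|r\|\,\|y_*(u)-y\| \le \lambda^2MC\|r\|\,\|y-\Phi(y,u)\|.$$

Now add (5).

QED.

The next example shows that nothing is lost in the three substitutions.

**Example 4.2** Take $p=q=1$ with the norm $|y|+|u|$. For $0<a<\tau$, $0<b<\kappa$ and $C>0$, put

$$\Phi(y,u)=ay+bu+\tfrac12Cs^2, \qquad s=y+u,$$

on $Y=(-\epsilon,\epsilon)$, $U=(-\epsilon^2,\epsilon^2)$. The derivative $\Phi'=(a+Cs,\ b+Cs)$ has Lipschitz constant $C$. For small $\epsilon$, throughout the closure of $Y\times U$ we have $|\Phi_y|<\tau$, $|\Phi_u|<\kappa$ and $|\Phi|\le a\epsilon+O(\epsilon^2)<\epsilon$. The intermediate value theorem supplies a fixed point $y_*(u)\in Y$, so Definition 3.1 is satisfied, and $y_*(0)=0$.

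Here $G=(b+Cs)/(1-a-Cs)$, and therefore

$$y_*'(0)=\frac{b}{1-a}, \qquad \frac{\partial G}{\partial y}(0,0)=C\,\frac{1-a+b}{(1-a)^2}, \qquad y_*''(0)=C\,\frac{(1-a+b)^2}{(1-a)^3}.$$

As $a\to\tau$ and $b\to\kappa$, these tend to the three constants in Theorem 3.2(i) and (ii). None of them can be replaced by a smaller function of $\tau,\kappa,C$ that is valid for every norm.

QED.

**5. Conclusion.** We have proved Theorems 2.2 and 2.3 of [5], with their original hypotheses and constants, by applying the residual inequality to the iteration, its linearization and its adjoint. The saving comes from (3), which does the work usually divided among the implicit function theorem, the series for the inverse, and the perturbation formula for inverses. Because $\Phi'$ acts on the pair $(v,h)$ as a whole, the changes in $\Phi_y$ and $\Phi_u$ never have to be estimated separately, and the sharp constants appear as the products $\lambda MC$ and $\lambda M^2C$.
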